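\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\def\hat{\widehat}
\allowdisplaybreaks

\title{Minimax Regret in Unknown Games with Observed Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player in a repeated game often does not know its own loss function, but sees what the other players did after each round. Existing regret bounds for this setting either deteriorate with the dimension of the joint action space or treat the other players as noise. In this paper we determine the minimax regret, up to logarithmic factors, for nonconvex losses of any smoothness $\beta>0$, actions in $[0,1]^d$, adaptive opponents and every noise level $\sigma\in[0,1]$. For losses in the unit ball of a Mat\'ern kernel it is
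\[
\sqrt T+T^{1-\beta/d}+T(\sigma^2/T)^{\beta/(2\beta+d)},
\]
whatever the number of opponents and the dimension of their actions. For losses in a H\"older ball, opponents with $m$-dimensional actions have the same effect as adding $T^{-2\beta/(d+m)}$ to $\sigma^2$. Both upper bounds follow from an oracle inequality for a doubly robust learner, in which a model of the game enters only through its squared error at the actions played.
\end{abstract}

\section{Introduction}

In many repeated interactions, a player's loss is an unknown function of its own action and of other actions that become public afterwards. A firm sets its prices and then sees those of its competitors. A carrier divides its load among routes and then sees the congestion created by others. The opponents may account for nearly all the variation in the loss, so that little noise remains once their actions are known. The player wants to do as well as its best fixed action in hindsight, however the opponents behave.

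\citet{sessa2019} formalized this problem for losses in a reproducing kernel Hilbert space. They run multiplicative weights on confidence bounds and obtain regret $\widetilde O(\sqrt T+\gamma_T\sqrt T)$, where $\gamma_T$ is the information gain of the kernel on the \emph{joint} action space. The same quantity governs the later bounds of \citet{sessa2020} and \citet{li2024}. For a Mat\'ern kernel with smoothness $\beta$ and joint dimension $D$, it is $\widetilde O(T^{D/(2\beta+D)})$ \citep{vakili2021}, so these bounds become trivial as opponents are added. To our knowledge, it has remained open whether this dependence is necessary and what the minimax regret is.

One can instead ignore the opponents' actions and use an adversarial bandit algorithm \citep{kleinberg2004,chatterji2019,heliou2021}. The resulting bounds are at best $T^{(\beta+d)/(2\beta+d)}$ for $d$-dimensional actions. This is the rate of a stochastic bandit with constant noise \citep{scarlett2017,liu2021}, and it does not improve when the losses are observed exactly. Faster rates are known for noiseless losses without opponents \citep{bull2011,iwazaki2025}, and for Lipschitz losses when each loss function can be evaluated twice \citep{eldowa2026a,eldowa2026b}. For finite or linear action sets, predictions supplied before each round are also known to reduce bandit regret \citep{rakhlin2013,wei2018,wei2020}.

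In this paper we find the minimax regret of Mat\'ern and H\"older games at every noise level, up to logarithmic factors. In a Mat\'ern game, adaptive opponents cost only an additive $\sqrt T$ compared with opponents who never move. For example, with exact losses and $\beta\geq d/2$, one evaluation per round gives $\widetilde O(\sqrt T)$ regret against any number of opponents. In a H\"older game the dimension of the opponents does matter, and we identify the exponent with a matching lower bound. The upper bounds rest on an oracle inequality for smooth adversarial bandits with predictions that arrive after the action.

Section~\ref{sec:setup} describes the protocol and notation. Section~\ref{sec:lower} states the assumptions and lower bounds. Section~\ref{sec:dr} develops the learner and its guarantees, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendix.

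\section{Setup and Notation}\label{sec:setup}

\subsection{Protocol}

The learner has action set $\mathcal X=[0,1]^d$, and the opponents together have action set $\mathcal V$. The loss $F:\mathcal X\times\mathcal V\to\mathbb R$ is fixed and unknown. In round $t=1,\dots,T$, the learner chooses $X_t$ and the opponents simultaneously choose $V_t$. The opponents may use $F$ and the entire past. The learner then observes
\[
V_t\qquad\text{and}\qquad Y_t=F(X_t,V_t)+\xi_t ,
\]
where $\xi_t$ is noise. We write $Z_t=(X_t,V_t)$ and $f_t=F(\cdot,V_t)$. When $\mathcal V=[0,1]^m$ we put $D=d+m$.

\subsection{Regret and Benchmark Rate}

The regret is
\[
R_T=\E\left[\sum_{t=1}^Tf_t(X_t)-\inf_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)\right].
\]
The infimum is inside the expectation, so the comparator may depend on how the opponents reacted. For a smoothness $\beta>0$, our results are stated through
\[
\Psi_T(\sigma^2)=T^{1-\beta/d}+T\left(\frac{\sigma^2}{T}\right)^{\beta/(2\beta+d)}.
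\]
The two terms are the costs of finding a hidden minimum of one fixed function, without noise and with noise of variance $\sigma^2$. By considering $d\le2\beta$ and $d>2\beta$ separately, one checks that
\begin{equation}\label{eq:psi}
\Psi_T(a+b)\le\Psi_T(a)+\Psi_T(b),\qquad \Psi_T(1/T)\le\sqrt T+2\Psi_T(0).
\end{equation}

Let $r=\lfloor\beta\rfloor$. We write $\cS_d(A)$ for the functions $f:[0,1]^d\to[-A,A]$ that, on every closed dyadic cube of side $\rho$, are within $A\rho^\beta$ of a polynomial of degree at most $r$. Distances between actions are in the supremum norm. Constants $c,C$ and those hidden by $\lesssim$ and $\asymp$ may depend on $d,\beta,A$ and the length scale of the kernel. In lower bounds and for H\"older games they may also depend on $m$. They never depend on $T$ or $\sigma$. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide a fixed power of $\log T$. Throughout, $T$ exceeds a suitable constant.

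\section{Assumptions and Lower Bounds}\label{sec:lower}

We always impose Assumption~\ref{asm:noise}, and we study the two classes of games in Assumptions~\ref{asm:kernel} and~\ref{asm:holder}.

\begin{assumption}\label{asm:noise}
(Noise) Given the past and $Z_t$, we have $\E e^{\lambda\xi_t}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$, where $\sigma\in[0,1]$ is known.
\end{assumption}

\begin{assumption}\label{asm:kernel}
(Kernel game) $F$ has norm at most one in the Hilbert space of a known kernel $k$ on $\mathcal X\times\mathcal V$ with $k(z,z)=1$. For every $v$, the kernel $k((\cdot,v),(\cdot,v))$ is the Mat\'ern kernel with smoothness $\beta$ and a fixed length scale.
\end{assumption}

\begin{assumption}\label{asm:holder}
(H\"older game) $\mathcal V=[0,1]^m$. With $q=\lceil\beta\rceil-1$, the partial derivatives of $F$ of orders $0,\dots,q$ are bounded by one, and those of order $q$ are $(\beta-q)$-H\"older with constant one.
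\end{assumption}

Assumption~\ref{asm:kernel} covers the Mat\'ern kernel on $[0,1]^D$, which we call the Mat\'ern game. It also covers the product of a Mat\'ern kernel in $x$ with \emph{any} normalized kernel on an arbitrary set $\mathcal V$, even one whose information gain is linear in $T$. Let $\mathfrak R_T^{\rm M}(\sigma)$ and $\mathfrak R_T^{\rm H}(\sigma)$ be the minimax regrets of the Mat\'ern and H\"older games. The worst case is taken over $F$, the opponents and the noise.

\begin{theorem}\label{thm:lower}
For all $d,m\geq1$, $\beta>0$ and $\sigma\in[0,1]$,
\[
\mathfrak R_T^{\rm M}(\sigma)\gtrsim\sqrt T+\Psi_T(\sigma^2),\qquad
\mathfrak R_T^{\rm H}(\sigma)\gtrsim\frac{\sqrt T+\Psi_T(\sigma^2+T^{-2\beta/D})}{(\log T)^{5/2}} .
\]
Both bounds hold with oblivious opponents.
\end{theorem}

The first bound combines standard constructions. For the second we hide a narrow minimum under a random fluctuation of $F$ that the learner cannot resolve in $T$ rounds. The fluctuation must be present at many scales, since otherwise two nearby observations would cancel it.

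A natural way to seek an upper bound is to estimate $F$ and pass a lower confidence bound for $f_t$ to a full-information algorithm. The analysis of this plug-in approach pays the sum of the confidence widths. For $D>\beta$ that sum can be of order $T^{1-\beta/D}$ even when $\sigma=0$. To reach Theorem~\ref{thm:lower}, the error of the model must instead enter as a variance.

\section{Doubly Robust Learning}\label{sec:dr}

We work in a more general problem. In round $t$ the environment uses the past to choose a loss $f_t\in\cS_d(A)$ and a prediction $\mu_t\in\cS_d(A)$. The learner chooses $X_t$ without seeing either. It then observes $Y_t=f_t(X_t)+\xi_t$ and the whole function $\mu_t$. The noise satisfies Assumption~\ref{asm:noise} given the past, $f_t$, $\mu_t$ and $X_t$. The learner knows a number $\cE\le4A^2T$ such that
\begin{equation}\label{eq:budget}
\E\sum_{t=1}^T\{f_t(X_t)-\mu_t(X_t)\}^2\le\cE .
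\end{equation}
In a game we will take $\mu_t=\hat F_t(\cdot,V_t)$, with $\hat F_t$ fitted on earlier rounds.

Condition \eqref{eq:budget} constrains the predictions only where the learner plays, so large errors can hide at actions that look bad. Guarding against this in every small cell of $\mathcal X$ would be too expensive. We therefore correct small residuals in small cells and detect large residuals in large cells, of which there are few. Section~\ref{sec:pseudo} constructs the loss estimates, Section~\ref{sec:procedure} constructs a sampling distribution that supports them, and Section~\ref{sec:theory} gives the guarantees.

\subsection{Doubly Robust Loss Estimates}\label{sec:pseudo}

\paragraph{Cells and designs.}
Let $h=2^{-J}$ be the smallest dyadic number that is at least $T^{-1/d}$ and at least $\{(\sigma^2+\cE/T)/T\}^{1/(2\beta+d)}$. Let $G$ be the set of centers of the cubes of side $h/T$ that tile $\mathcal X$, so $|G|\le T^{d+1}$. For $0\le j\le J$, a \emph{cell of level $j$} is the intersection of $G$ with a dyadic cube of side $2^{-j}$. The one containing $y$ is $B_j(y)$.

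Let $\phi(x)\in\mathbb R^n$ list the monomials of degree at most $r$, and let $\delta=T^{-r-\beta-1}$. A \emph{design} is a set $S$ of at most $n$ points. It \emph{spans} $y$ if
\[
\phi(y)=\sum_{x\in S}a^S_x(y)\phi(x)+\delta b\qquad\text{for some } |a^S_x(y)|\le2,\ \|b\|_\infty\le2 .
\]
We fix such coefficients and set $a_x^S(y)=0$ for $x\notin S$. Lemma~\ref{lem:span} in the appendix gives a constant $A_1>A$ such that
\begin{equation}\label{eq:interp}
\Big|e(y)-\sum_{x\in S}a_x^S(y)e(x)\Big|\le A_1\rho^\beta
\end{equation}
whenever $e\in\cS_d(2A)$, $S$ spans $y$, and $S\cup\{y\}$ lies in a dyadic cube of side $\rho\geq1/T$. Our tuning parameters are
\begin{equation}\label{eq:tuning}
\begin{gathered}
\Lambda=\log^3T,\qquad s_0=\Lambda^4\sqrt T,\qquad
\theta=2A_1h^\beta+16n\sigma\sqrt{\log T}+\sqrt{h^d(\cE+\sigma^2T)},\\
\tau_j=\Lambda^4(\theta+2^{-j\beta})+2s_0\one\{j=0\}.
\end{gathered}
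\end{equation}
The \emph{scales} are the numbers $s_02^l$ with $0\le l\le\lceil2\log_2T\rceil$.

\paragraph{Coverage.}
Fix a round and drop its index. The learner draws $X$ from a distribution $p$ with full support on $G$. It also holds a positive vector $g$ of estimated cumulative gaps. Let $G'=\{y:g(y)\le s_0T^2\}$. For $y\in G'$, let $s(y)$ be the smallest scale that is at least $g(y)$. We call $y$ \emph{active} if $g(y)\le s_0T$.

For $y\in G'$, consider nonnegative weights $\omega(S)$ on the designs
\[
S\subseteq B_j(y)\cap\{x:g(x)\le3\Lambda s(y)\}\quad\text{that span }y,
\]
subject to $\sum_{S\ni x}\omega(S)\le p(x)$ for all $x$. The \emph{coverage} $\nu_j(y)$ is the largest possible total weight. It acts as the propensity of $y$ at level $j$. Our sampling distribution will satisfy
\begin{equation}\label{eq:cov}
\nu_j(y)\geq\frac{\tau_j}{2s(y)}\qquad\text{for all }y\in G',\ 0\le j\le J .
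\end{equation}

\paragraph{The estimate.}
Let $U=Y-\mu(X)$ be the residual, and let $\bar U$ be $U$ clipped to $[-2\theta,2\theta]$. For active $y$, let $\omega_y$ attain $\nu_J(y)$. Define a pseudo-outcome and a linear smoother by
\[
\hat\varphi(x)=\frac{\one\{X=x\}\bar U}{p(x)},\qquad
w(y,x)=\frac1{\nu_J(y)}\sum_S\omega_y(S)a_x^S(y).
\]
Clipping creates a bias, which we bound from the same observation. Let $\mathcal U=\{2^i\theta:i\geq0\}\cap(0,2A]$. For $u\in\mathcal U$, let $j(u)$ be the smallest $j\geq 0$ with $2A_12^{-j\beta}\le u$. Then $1\le j(u)\le J$ and $2^{-j(u)\beta}\asymp u$. For $x\in G'$ put
\[
\hat\chi(x)=\sum_{u\in\mathcal U}\frac{4u}{\nu_{j(u)}(x)}\,\one\Big\{X\in B_{j(u)}(x),\ |U|\geq\frac u{8n}\Big\},
\]
and put $\hat\chi=0$ outside $G'$. The loss estimate is
\begin{equation}\label{eq:fhat}
\hat f(y)=\mu(y)+\sum_xw(y,x)\hat\varphi(x)-3\sum_x|w(y,x)|\hat\chi(x)
\end{equation}
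for active $y$, and $\hat f(y)=-A$ otherwise.

The first two terms of \eqref{eq:fhat} have the usual doubly robust form \citep{dudik2011}. Smoothing such pseudo-outcomes over a continuous action is due to \citet{kennedy2017}, and \citet{zeng2024} let measurements taken after the action enter the outcome model to reduce variance. The third term makes the estimate optimistic on average without any confidence band for $f-\mu$.

\begin{prop}\label{prop:estimate}
Suppose \eqref{eq:cov} holds. With expectations over $X$ and $\xi$ only:
\begin{enumerate}
\item[(a)] $\E\hat f(y)\le f(y)+C(h^\beta+1/T)$ for all $y\in G$;
\item[(b)] $\ip{p}{f-\E\hat f}\lesssim h^\beta+1/T+p\{y\text{ inactive}\}+\Lambda^2\E U^2/\theta$;
\item[(c)] $|\hat f(y)|\le s(y)/(48\Lambda^2)$ for active $y$, and
\[
\Lambda^2\sum_{y\text{ active}}\frac{p(y)\hat f(y)^2}{s(y)}\lesssim\frac1{\sqrt T}+\frac{\Lambda^2U^2}\theta .
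\]
\end{enumerate}
\end{prop}

The prediction error appears in these bounds only through $U^2$, with no inverse propensity attached.

\subsection{Learning Procedure}\label{sec:procedure}

Condition \eqref{eq:cov} asks for exploration at a rate inversely proportional to the gap, as in \citet{abe1999}, in every cell of every level. We obtain it from a potential that favors designs of large volume. This is a soft version of the barycentric spanners of \citet{awerbuch2008}. Let $\vol(S)$ be $\delta^{-n}$ times the largest absolute determinant of $n$ vectors chosen from $\phi(S)$ and the columns of $\delta I_n$. Thus $1=\vol(\emptyset)\le\vol(S)\le n!\,\delta^{-n}$.

Write $g(S)=\sum_{x\in S}g(x)$ and $L=2(d+3)n\log T$. For a vector $\kappa\geq0$ of \emph{credits}, define
\begin{equation}\label{eq:potential}
\begin{gathered}
c_{\kappa,s}(S)=L\log\vol(S)+\sum_{x\in S}\Big(1-\frac{\kappa(x)}s\Big)_+,\\
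\Phi_\kappa(g)=\sum_{B,s}\tau_B\log\sum_{S\subseteq B,\,|S|\le n}\exp\Big\{c_{\kappa,s}(S)-\frac{g(S)}s\Big\}.
\end{gathered}
\end{equation}
The outer sum is over all cells $B$ and scales $s$, with $\tau_B=\tau_j$ for a cell of level $j$. Let $W=\sum_{B,s}\tau_B$. Algorithm~\ref{alg} states the learner.

\begin{algorithm}[ht]
\caption{Doubly Robust Learning}\label{alg}
Start with $\hat L_1=\kappa_1=0\in\mathbb R^G$. For $t=1,\dots,T$:
\begin{enumerate}
\item Sampling: Find the scalar $\lambda_t$ for which
\[
g_t=\hat L_t-\kappa_t-\lambda_t,\qquad p_t=-\nabla\Phi_{\kappa_t}(g_t)
\]
gives a probability vector $p_t$. Play $X_t\sim p_t$.
\item Estimation: Observe $Y_t$ and $\mu_t$, and form $\hat f_t$ by \eqref{eq:fhat}.
\item Update: For active $y$, set
\[
\hat\ell_t(y)=\hat f_t(y)-\frac{24\Lambda^2\hat f_t(y)^2}{s_t(y)},\qquad
\kappa_{t+1}(y)=\max\Big\{\kappa_t(y),\frac{s_t(y)}{12\Lambda}\Big\}.
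\]
For other $y$, set $\hat\ell_t(y)=-A$ and $\kappa_{t+1}(y)=\kappa_t(y)$. Let $\hat L_{t+1}=\hat L_t+\hat\ell_t$.
\end{enumerate}
\end{algorithm}

The quadratic correction and the credits absorb the random error at the comparator. They play the roles of the confidence bonus in \citet{auer2002} and the negative regret term in \citet{lee2020}. The next two propositions show that the algorithm explores enough and that the exploration costs about $W$.

\begin{prop}\label{prop:coverage}
The scalar $\lambda_t$ exists and is the unique minimizer of $\lambda\mapsto\Phi_{\kappa_t}(\hat L_t-\kappa_t-\lambda)-\lambda$. Moreover $g_t>0$, $p_t>0$, $\ip{p_t}{g_t}\le2\Lambda W$, and \eqref{eq:cov} holds.
\end{prop}

\begin{prop}\label{prop:path}
On every sample path,
\[
\sum_{t=1}^T\ip{p_t}{\hat\ell_t}-\min_{y\in G}(\hat L_{T+1}-\kappa_{T+1})(y)\le3\Lambda W+7n\Lambda\sum_{t=1}^T\sum_{y\in G}\frac{p_t(y)\hat\ell_t(y)^2}{g_t(y)+s_0}.
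\]
\end{prop}

\subsection{Theoretical Results}\label{sec:theory}

We first give a guarantee for arbitrary predictions, and then specialize it to the two classes of games.

\subsubsection{Oracle Inequality}

\begin{theorem}\label{thm:oracle}
Suppose $f_t,\mu_t\in\cS_d(A)$ are chosen adaptively and \eqref{eq:budget} holds. Then Algorithm~\ref{alg} satisfies
\[
R_T=\widetilde O\Big(\sqrt T+\Psi_T(\sigma^2+\cE/T)\Big).
\]
\end{theorem}

Apart from the term $\sqrt T$, the adversarial problem is thus no harder than a stochastic bandit whose noise variance is the mean squared residual. The theorem does not restrict how the predictions are produced.

\subsubsection{Minimax Regret}

It remains to bound $\cE$. For a kernel game we use the least mean squares update \citep{cesabianchi1996}. Starting from $\hat F_1=0$, let $\hat F_{t+1}$ be the projection onto the unit ball of
\[
\hat F_t+\{Y_t-\hat F_t(Z_t)\}\,k(Z_t,\cdot).
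\]
For a H\"older game, let $\hat F_t$ minimize $\max_{i<t}|Y_i-F'(Z_i)|$ over $F'$ in a finite subset of the H\"older ball that is a $1/T$-net in the supremum norm.

\begin{prop}\label{prop:prediction}
In both cases $f_t$ and $\mu_t=\hat F_t(\cdot,V_t)$ belong to $\cS_d(A)$ for a constant $A$. For any behavior of the players, \eqref{eq:budget} holds with $\cE=1+\sigma^2T$ under Assumption~\ref{asm:kernel}, and with $\cE=C(1+\sigma^2T+T^{1-2\beta/D})\log^2T$ under Assumption~\ref{asm:holder}.
\end{prop}

Capping these values at $4A^2T$ and using \eqref{eq:psi}, Theorems~\ref{thm:lower} and~\ref{thm:oracle} now give our main result.

\begin{theorem}\label{thm:main}
(Minimax Regret of Unknown Games) In every kernel game, Algorithm~\ref{alg} has regret $\widetilde O(\sqrt T+\Psi_T(\sigma^2))$, with constants that do not depend on $\mathcal V$. For all $d,m\geq1$, $\beta>0$ and $\sigma\in[0,1]$,
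\[
\mathfrak R_T^{\rm M}(\sigma)=\widetilde\Theta\Big(\sqrt T+\Psi_T(\sigma^2)\Big),\qquad
\mathfrak R_T^{\rm H}(\sigma)=\widetilde\Theta\Big(\sqrt T+\Psi_T(\sigma^2+T^{-2\beta/D})\Big).
\]
\end{theorem}

With exact losses, $\widetilde O(\sqrt T)$ regret is therefore possible if and only if $\beta\geq d/2$ in a Mat\'ern game, and if and only if $\beta\geq\sqrt{dD}/2$ in a H\"older game. For a concrete comparison take $\beta=1$, $d=m=2$ and $\sigma=0$. Summing confidence widths gives $T^{3/4}$, and so does ignoring the opponents. The minimax rates are $T^{1/2}$ for the Mat\'ern game and $T^{5/8}$ for the H\"older game. When $\sigma$ is a positive constant, both rates equal the bandit rate $T^{(\beta+d)/(2\beta+d)}$. Observing the opponents improves the exponent only when the remaining noise is polynomially small.

The result also bounds the cost of reaching an equilibrium by uncoupled play. Suppose both players of a zero-sum Mat\'ern game with $m=d$ run Algorithm~\ref{alg}. The duality gap of their empirical action distributions is the sum of their realized regrets divided by $T$. Its expectation is at most $\epsilon$ after $\widetilde O(\epsilon^{-2}+\epsilon^{-d/\beta}+\sigma^2\epsilon^{-2-d/\beta})$ rounds.

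\section{Discussion}\label{sec:discussion}

We have determined the minimax regret of smooth unknown games in which the opponents' actions are observed. The information gain of the joint action space does not govern this regret. In a kernel game the opponents cost only an additive $\sqrt T$, and in a H\"older game they also add the squared interpolation error of the loss to the noise variance.

Our bounds hold in expectation, and their logarithmic factors have not been optimized. The learner needs $T$, $\beta$, $\sigma$ and a bound on the norm of $F$. It sums over a number of designs that is polynomial in $T$ with an exponent depending on $d$ and $\beta$, so it is not practical as stated. Finding an efficient learner with the same regret, and adapting to an unknown noise level, remain open.

\appendix

\section{Background and Auxiliary Lemmas}

We use two facts about kernels \citep[Chapter 10]{wendland2005}. First, restricting a function to a subset maps the unit ball of a kernel onto the unit ball of the restricted kernel. Second, the Mat\'ern norm on $\mathbb R^l$ is equivalent to the Sobolev norm of order $\beta+l/2$.

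\begin{lemma}\label{lem:span}
If a design $S$ does not span $y$, then some design $S'\subseteq S\cup\{y\}$ has $\vol(S')>2\vol(S)$. Moreover, \eqref{eq:interp} holds.
\end{lemma}

\begin{proof}
Expand $\phi(y)$ in a basis that attains $\vol(S)$. If $S$ does not span $y$, some coefficient exceeds $2$ in absolute value. By Cramer's rule, replacing that basis vector by $\phi(y)$ more than doubles the absolute determinant. Let $S'$ consist of the points used in the new basis.

For \eqref{eq:interp}, let $P$ be a polynomial within $2A\rho^\beta$ of $e$ on the cube. It is bounded by $4A$ there. By rescaling and equivalence of norms, its monomial coefficients have $\ell_1$-norm at most $C\rho^{-r}$. Hence
$|P(y)-\sum_xa_x^S(y)P(x)|\le2C\delta\rho^{-r}\le2C\rho^\beta$.
Replacing $P$ by $e$ adds at most $(2n+1)2A\rho^\beta$.
\end{proof}

\begin{lemma}\label{lem:sum}
Under \eqref{eq:cov}, every cell $B$ of level $j$ satisfies $\sum_{y\in B\cap G'}p(y)/\nu_j(y)\le\Lambda$.
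\end{lemma}

\begin{proof}
Fix a scale $s$ and $z>0$, and let $E=\{y\in B\cap G':s(y)=s,\ \nu_j(y)\le z\}$. We claim that $p(E)\le nz$.

Suppose $E$ is nonempty, and give each $x\in E$ capacity $p(x)$. Among the points with positive capacity, choose a nonempty design of largest volume. Give it weight equal to the smallest capacity of its points, and subtract this weight from each of them. Repeat until all capacities vanish. Each step exhausts a point, and the total weight is at least $p(E)/n$. A point $y$ exhausted in the last step was available in every step, so by Lemma~\ref{lem:span} every chosen design spans it. All points of $E$ have $g\le s$. The weights are therefore admissible for $\nu_j(y)$, which gives $p(E)/n\le\nu_j(y)\le z$.

The empty design spans no point, so $\nu_j\le1$. By \eqref{eq:cov}, $\nu_j\geq T^{-\beta-5/2}/4$. Split $B\cap G'$ according to $s(y)$ and the dyadic interval containing $\nu_j(y)$. There are $O(\log^2T)$ parts, and each contributes at most $2n$ to the sum.
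\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
The symbols $h$, $H$, $N$ and $w$ are local to this proof. Fix a smooth $\eta:\mathbb R\to[0,1]$ supported in $(-1,1)$, with $\eta\geq1/2$ on $[-1/2,1/2]$ and $\sum_{l\in\mathbb Z}\eta(\cdot-l)=1$. For dyadic $\rho$ and $w\in\rho\mathbb Z^D\cap[0,1]^D$, let
\[
\psi_{\rho,w}(z)=\rho^\beta\prod_{l=1}^D\eta\{(z_l-w_l)/\rho\}.
\]
By scaling, its H\"older and Mat\'ern norms are bounded by a constant. Steps 1 and 2 apply to both classes.

\textbf{Step 1: The term $\sqrt T$.}
Take $F=c(2x_1-1)(2v_1-1)$, and let the first coordinates of the $V_t$ be independent and uniform on $\{0,1\}$. The learner has expected loss zero. The best action has loss $-c|\sum_t(2V_{t,1}-1)|$, so $R_T\gtrsim\sqrt T$.

\textbf{Step 2: The term $\Psi_T(\sigma^2)$.}
This is the usual argument \citep{bull2011,scarlett2017}. Let $V_t=0$, let the noise be $N(0,\sigma^2)$, and let $x^1,\dots,x^N$ list $2\rho\mathbb Z^d\cap\mathcal X$, so that $N\geq(2\rho)^{-d}$. Let $n_i$ count the rounds with $\|X_t-x^i\|<\rho$. Under $F_0=0$, some $i$ has $\E_0n_i\le T/N$. Under $F_i=-c\psi_{\rho,(x^i,0)}$, the realized regret is at least $c\rho^\beta(T-n_i)$.

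First choose $\rho\asymp T^{-1/d}$ with $N\geq2T$. Then $\Pb_i(n_i=0)=\Pb_0(n_i=0)\geq1/2$. Next, if $\sigma>0$, choose $\rho\asymp(\sigma^2/T)^{1/(2\beta+d)}$ small enough that $N\geq8$ and
$\mathrm{KL}(\Pb_0\|\Pb_i)\le c^2\rho^{2\beta}T/(2\sigma^2N)\le1/8$.
The inequalities of Markov and Pinsker give $\Pb_i(n_i>T/2)\le1/2$. In both cases $R_T\gtrsim T\rho^\beta$.

\textbf{Step 3: A random H\"older game.}
By \eqref{eq:psi}, it remains to treat $D>2\beta$ and to prove the bound $Th^\beta/(\log T)^{5/2}$, where $h<H$ are dyadic and
\[
H\asymp T^{-1/D},\qquad h^{2\beta+d}\asymp H^{2\beta}/T .
\]
We may reveal exact losses, since the learner can add noise itself. Let the $V_t$ be independent and uniform on $[0,1]^m$. With independent standard Gaussians $\zeta_{\rho,w}$, let
\[
\Xi=\sum_{\rho\in[h,H]\text{ dyadic}}\ \sum_w\zeta_{\rho,w}\psi_{\rho,w}.
\]
For $x^i\in2h\mathbb Z^d\cap\mathcal X$, let $b_i$ be the sum of $\psi_{h,w}$ over all $w$ whose first $d$ coordinates are $x^i$. Since $\eta$ is a partition of unity, $b_i$ depends only on $x$. It equals $h^\beta$ at $x^i$ and vanishes when $\|x-x^i\|\geq h$. Put
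\[
F_0=\alpha\Xi,\qquad F_i=\alpha(\Xi-ab_i),\qquad \alpha=\frac{c}{(\log T)^{3/2}},\quad a=\frac{c'}{\log T}.
\]

With probability $1-o(1)$, two things hold. First, all $|\zeta_{\rho,w}|\lesssim\sqrt{\log T}$. Each of the $O(\log T)$ values of $\rho$ then contributes H\"older norm $O(\sqrt{\log T})$, so $F_i$ satisfies Assumption~\ref{asm:holder} for small $c$. Second,
\begin{equation}\label{eq:mean}
\sup_x\Big|\int\Xi(x,v)\,dv\Big|\le CH^{\beta+m/2}\sqrt{\log T}\le ah^\beta/4 .
\end{equation}
Indeed, the part of the integral at scale $\rho$ is $\rho^\beta$ times a convex combination of polynomially many fixed centered Gaussians, each of variance at most $\rho^m$. The last inequality holds because $h^\beta\asymp H^{\beta+m\beta/(2\beta+d)}$ and $\beta/(2\beta+d)<1/2$.

\textbf{Step 4: Stopping.}
Let $\bar n_\rho=CT\rho^d\log T$. For a given $i$, stop as soon as the learner chooses an $X_t$ that brings the number of plays within $5\rho$ of $x^i$ above $\bar n_\rho$, for some dyadic $\rho\in[h,H]$. The stop occurs before $V_t$ and $Y_t$ are revealed. The average over $i$ of this number after $T$ rounds is $O(T\rho^d)$. For large $C$, Markov's inequality and a union bound over $\rho$ give an $i$ with $\Pb_0(\text{stop})\le1/4$. Fix this $i$.

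\textbf{Step 5: Information in the stopped experiment.}
Passing from $F_0$ to $F_i$ shifts $\zeta$ by a vector $\vartheta$, equal to $-a$ on the coordinates that make up $b_i$ and zero elsewhere. Each observation is the inner product of the coefficient vector with $\alpha(\psi_{\rho,w}(Z_t))_{\rho,w}$. Apply Gram--Schmidt to these vectors in the order observed. Given the past and $Z_t$, each new orthonormal coordinate is a unit-variance Gaussian. The chain rule therefore gives
\[
\mathrm{KL}(\Pb_0\|\Pb_i)=\tfrac12\E_0\|\Pi\vartheta\|_2^2
\]
for the stopped experiment, where $\Pi$ projects onto the span of the observed vectors. Also $\|\Pi\vartheta\|_2\le\|\vartheta'\|_2$ for any $\vartheta'$ whose function agrees with $-ab_i$ at all observed $Z_t$. We now construct such a $\vartheta'$.

Let $I$ be the set of observed rounds with $b_i(X_t)\ne0$, so $|I|\le\bar n_h$. For $t\in I$, let $\Delta_t$ be the distance from $Z_t$ to the nearest point observed in another round. Keep the coordinates of $\vartheta$ whose basis functions are nonzero at some $Z_t$ with $t\in I$ and $\Delta_t<2h$. This keeps at most $2^m$ coordinates for each such $t$. The result agrees with $-ab_i$ at those rounds and at all rounds outside $I$.

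At each remaining $t\in I$, the discrepancy is at most $ah^\beta$. Take the largest dyadic $\rho\in[h,H]$ with $2\rho\le\Delta_t$, and a lattice point $w$ within $\rho/2$ of $Z_t$. Then $\psi_{\rho,w}(Z_t)\geq2^{-D}\rho^\beta$, and $\psi_{\rho,w}$ vanishes at all other observed points. Adding it with a coefficient of size at most $2^Da(h/\rho)^\beta$ removes the discrepancy. Different rounds use different coordinates, and either $\rho=H$ or $\Delta_t<4\rho$. With $N_\rho=|\{t\in I:\Delta_t<4\rho\}|$, we obtain
\[
\|\vartheta'\|_2^2\lesssim a^2\Big\{\bar n_h(h/H)^{2\beta}+\sum_\rho(h/\rho)^{2\beta}N_\rho\Big\}.
\]

At most $\bar n_h\bar n_\rho$ ordered pairs of distinct observed rounds have $t\in I$ and $\|X_{t'}-x^i\|\le5\rho$. Whether a pair qualifies is determined before the later of $V_t,V_{t'}$ is drawn. That draw falls within $4\rho$ of the other with probability at most $(8\rho)^m$. Hence $\E_0N_\rho\le\bar n_h\bar n_\rho(8\rho)^m$. Using $D>2\beta$ and $TH^D\asymp1$,
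\[
\mathrm{KL}(\Pb_0\|\Pb_i)\lesssim a^2(\log T)^2\,Th^{d+2\beta}\Big\{H^{-2\beta}+T\sum_{\rho\le H}\rho^{D-2\beta}\Big\}\lesssim a^2\log^2T .
\]
For small $c'$ this is at most $1/8$, so $\Pb_i(\text{stop})\le1/2$.

\textbf{Step 6: Conclusion.}
For fixed $F$, let $\bar F(x)=\int F(x,v)dv$. Since $V_t$ is independent of $X_t$,
$R_T\geq\E\sum_t\{\bar F(X_t)-\min\bar F\}$, and every summand is nonnegative. Under $\Pb_i$, with probability at least $1/3$, the two events of Step 3 hold and there is no stop. In that case at least $T-\bar n_h\geq T/2$ plays have $b_i(X_t)=0$. By \eqref{eq:mean}, each contributes at least $\alpha ah^\beta/2$. Some $F$ in the class therefore has $R_T\gtrsim T\alpha ah^\beta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:estimate}}

\begin{proof}
Write $e=f-\mu\in\cS_d(2A)$ and $\chi(x)=|e(x)|\one\{|e(x)|>\theta\}$. Sums over $y$ that involve $w$ run over active $y$.

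\textbf{Step 1: The smoother.}
If $w(y,x)\ne0$, then $x\in B_J(y)$ and $g(x)\le3\Lambda s(y)\le6\Lambda s_0T$. Thus $x\in G'$ and $s(x)\le6\Lambda s(y)$. The constraint on $\omega_y$ and Lemma~\ref{lem:sum} give
\begin{equation}\label{eq:w}
\sum_x|w(y,x)|\le2n,\qquad |w(y,x)|\le\frac{2p(x)}{\nu_J(y)},\qquad \sum_yp(y)|w(y,x)|\le2\Lambda p(x).
\end{equation}
Averaging \eqref{eq:interp} over designs gives $|e(y)-\sum_xw(y,x)e(x)|\le A_1h^\beta$.

Next, $\E\hat\varphi(x)=\E(\bar U\mid X=x)$. If $|e(x)|\le\theta$, this differs from $e(x)$ by at most $\E\{(|\xi|-\theta)_+\mid X=x\}\le1/T$. Otherwise it differs by at most $|e(x)|+2\theta\le3\chi(x)$. Therefore
\begin{equation}\label{eq:bias}
\Big|\mu(y)+\sum_xw(y,x)\E\hat\varphi(x)-f(y)\Big|\le A_1h^\beta+\frac{2n}T+3\sum_x|w(y,x)|\chi(x).
\end{equation}

\textbf{Step 2: Detecting large residuals.}
We claim that $\E\hat\chi(x)\geq\chi(x)$ for $x\in G'$. If $\chi(x)>0$, then $u<|e(x)|\le2u$ for some $u\in\mathcal U$. Let $j=j(u)$, so that $A_12^{-j\beta}\le u/2$. By \eqref{eq:interp}, every design in $B_j(x)$ that spans $x$ meets the set
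\[
E=\{z\in B_j(x):|e(z)|\geq u/(4n)\}.
\]
For weights $\omega$ attaining $\nu_j(x)$, it follows that $p(E)\geq\sum_{z\in E}\sum_{S\ni z}\omega(S)\geq\nu_j(x)$. Since $u/(8n)\geq2\sigma$, Chebyshev's inequality gives $\Pb\{|U|\geq u/(8n)\mid X=z\}\geq1/2$ for $z\in E$. Hence $\E\hat\chi(x)\geq2u\geq\chi(x)$.

We also need two upper bounds. By \eqref{eq:cov}, $u/\nu_{j(u)}(x)\lesssim s(x)/\Lambda^4$, and $|\mathcal U|\lesssim\log T$. Together with Lemma~\ref{lem:sum}, this yields
\begin{equation}\label{eq:chi}
\hat\chi(x)\lesssim\frac{s(x)\log T}{\Lambda^4},\qquad
\ip{p}{\hat\chi}\le\Lambda\sum_{u\in\mathcal U,\ u\le8n|U|}4u\lesssim\frac{\Lambda U^2}\theta .
\end{equation}
For the last step, the geometric sum is $O(|U|)$ and is empty unless $|U|\geq\theta/(8n)$.

\textbf{Step 3: Combining the bounds.}
On active points write $\hat f=\mu+I_1-I_2$, following the three terms of \eqref{eq:fhat}. Step 2 shows that $\E I_2(y)$ is at least the last term of \eqref{eq:bias}. This proves (a) for active $y$, and for inactive $y$ we have $-A\le f(y)$.

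From \eqref{eq:cov}, \eqref{eq:w} and \eqref{eq:chi},
\begin{align*}
|I_1(y)|&\le\frac{4|\bar U|s(y)}{\Lambda^4\theta}\le\frac{8s(y)}{\Lambda^4},&
\ip{p}{|I_1|}&\le2\Lambda|\bar U|,\\
I_2(y)&\lesssim\frac{s(y)\log T}{\Lambda^3},&
\ip{p}{I_2}&\lesssim\frac{\Lambda^2U^2}\theta .
\end{align*}
By \eqref{eq:bias}, $f(y)-\E\hat f(y)\le A_1h^\beta+2n/T+2\E I_2(y)$ for active $y$. For inactive $y$ it is at most $2A$. This proves (b).

The pointwise bounds, together with $|\mu|\le A$ and $s(y)\geq s_0$, give $|\hat f(y)|=o(s(y)/\Lambda^2)$ uniformly. Multiplying each pointwise bound by the corresponding average gives
\[
\sum_{y\text{ active}}\frac{p(y)\hat f(y)^2}{s(y)}\lesssim\frac1{s_0}+\frac{U^2}{\Lambda^3\theta}+\frac{U^2\log T}{\Lambda\theta}.
\]
This proves (c).
\end{proof}

\subsection{Proof of Proposition \ref{prop:coverage}}

\begin{proof}
Let $\pi_{B,s}$ be the distribution on designs in $B$ proportional to $\exp\{c_{\kappa,s}(S)-g(S)/s\}$. The function $\Phi_\kappa$ is convex and nonnegative, and
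\begin{equation}\label{eq:p}
p(x)=\sum_{B,s}\frac{\tau_B}s\,\pi_{B,s}(S\ni x)>0 .
\end{equation}
There are at most $T^{(d+2)n}\le e^\Lambda$ designs, and $0\le c_{\kappa,s}\le\Lambda$. The empty design has unnormalized weight one. Hence
\begin{equation}\label{eq:gibbs}
\pi_{B,s}(S)\le e^{\Lambda-g(S)/s},\qquad \Phi_\kappa(0)\le2\Lambda W .
\end{equation}

With $g=\hat L-\kappa-\lambda$, the total mass in \eqref{eq:p} is the derivative of $\Phi_\kappa(g)$ in $\lambda$. It is continuous and strictly increasing, and it tends to zero as $\lambda\to-\infty$. At $\lambda=\min_y(\hat L-\kappa)(y)$, some singleton has unnormalized weight at least one. Then $\pi_{G,s_0}(\emptyset)\le1/2$, and the mass is at least $\tau_0/(2s_0)>1$. So $\lambda_t$ exists, is the stated minimizer, and gives $g>0$. By convexity, $\ip{p}{g}\le\Phi_\kappa(0)-\Phi_\kappa(g)\le2\Lambda W$.

For \eqref{eq:cov}, take $B=B_j(y)$, $s=s(y)$ and $\pi=\pi_{B,s}$. If $S$ does not span $y$, Lemma~\ref{lem:span} gives $S'\subseteq B$ with more than twice the volume and with $g(S')\le g(S)+s$. Thus $\pi(S)\le e^{n+1}2^{-L}\pi(S')$. Summing over all such $S$ gives probability at most $T^{(d+2)n}e^{n+1}2^{-L}\le1/4$. By \eqref{eq:gibbs}, $\pi\{g(S)>3\Lambda s\}\le e^{-\Lambda}\le1/4$. Give each remaining design the weight $\tau_j\pi(S)/s$. By \eqref{eq:p} these weights are admissible for $\nu_j(y)$, and their sum is at least $\tau_j/(2s)$.
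\end{proof}

\subsection{Proof of Proposition \ref{prop:path}}

\begin{proof}
Let $M_t=\Phi_{\kappa_t}(g_t)-\lambda_t$. By Proposition~\ref{prop:coverage} and \eqref{eq:gibbs},
\[
M_1\le\Phi_0(0)\le2\Lambda W,\qquad M_{T+1}\geq-\lambda_{T+1}\geq-\min_y(\hat L_{T+1}-\kappa_{T+1})(y).
\]
Since $\lambda_{t+1}$ is a minimizer, we can bound $M_{t+1}$ from above by keeping $\lambda_t$. Apart from $L\log\vol(S)$, each $x\in S$ contributes
\[
\max\{1,\kappa(x)/s\}-\{\hat L(x)-\lambda\}/s
\]
to the exponent in \eqref{eq:potential}. The update therefore changes this exponent by $-P(S)+Q(S)$, where
\[
P(S)=\frac1s\sum_{x\in S}\hat\ell_t(x),\qquad
Q(S)=\sum_{x\in S}\Big[\max\Big\{1,\frac{\kappa_{t+1}(x)}s\Big\}-\max\Big\{1,\frac{\kappa_t(x)}s\Big\}\Big].
\]
Using $\log z\le z-1$ and \eqref{eq:p},
\begin{equation}\label{eq:step}
M_{t+1}-M_t\le-\ip{p_t}{\hat\ell_t}+\sum_{B,s}\tau_B\sum_S\pi_{B,s}(S)\big\{e^{-P+Q}-1+P\big\}.
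\end{equation}

Write $\Gamma=g_t(S)/s$. By Proposition~\ref{prop:estimate}(c), $|\hat\ell_t|\le\frac32|\hat f_t|$. Since $s_t(x)\le2\{g_t(x)+s_0\}$, we get $|\hat\ell_t|\le(g_t+s_0)/(8\Lambda)$ on $G$. Hence $|P|\le(\Gamma+n)/(8\Lambda)$.

A point $x$ contributes to $Q$ only if $s_t(x)>12\Lambda s$. In that case $g_t(x)>s_t(x)/2>6\Lambda s$, and the contribution is at most $g_t(x)/(6\Lambda s)$. So $Q=0$ when $\Gamma\le6\Lambda$, and $Q\le\Gamma/(6\Lambda)$ always.

If $\Gamma\le6\Lambda$, then $|P|\le1$ and $g_t(x)+s_0\le7\Lambda s$ for $x\in S$. The expression in braces in \eqref{eq:step} is at most
\[
P^2\le\frac{n}{s^2}\sum_{x\in S}\hat\ell_t(x)^2\le\frac{7n\Lambda}s\sum_{x\in S}\frac{\hat\ell_t(x)^2}{g_t(x)+s_0}.
\]
By \eqref{eq:p}, these designs contribute at most $7n\Lambda\sum_xp_t(x)\hat\ell_t(x)^2/\{g_t(x)+s_0\}$.

If $\Gamma>6\Lambda$, then $|P|$ and $Q$ are at most $\Gamma/4$, so the expression is at most $2e^{\Gamma/2}$. By \eqref{eq:gibbs}, these designs contribute at most $We^\Lambda\cdot2e^{\Lambda-3\Lambda}\le W/T$. Summing \eqref{eq:step} over $t$ completes the proof.
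\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

\begin{proof}
Let $\E_t$ condition on the past and on $(f_t,\mu_t)$.

\textbf{Step 1: Discretization.}
Each $x\in\mathcal X$ has a grid point $y$ within $h/T$ that lies in the same closed dyadic cube of side $h$. On that cube, $f_t$ is within $Ah^\beta$ of a polynomial bounded by $2A$, whose gradient is $O(1/h)$. So $|f_t(x)-f_t(y)|\lesssim h^\beta+1/T$ for all $t$. Restricting the comparator to $G$ costs $O(Th^\beta+1)$.

\textbf{Step 2: The comparator.}
For $y\in G$ and a scale $s$, let $N_{y,s}$ be the sum of $\hat\ell_t(y)-\E_t\hat f_t(y)$ over the rounds in which $y$ is active and $s_t(y)=s$. Whether round $t$ is included depends only on the past. Put $\eta=24\Lambda^2/s$. In these rounds $|\eta\hat f_t(y)|\le1/2$. Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$,
\[
\E_te^{\eta\hat\ell_t(y)}\le1+\eta\E_t\hat f_t(y)\le e^{\eta\E_t\hat f_t(y)}.
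\]
Thus $\E e^{\eta N_{y,s}}\le1$. As $\Lambda/\eta=s/(24\Lambda)$, this implies $\E\{N_{y,s}-s/(24\Lambda)\}_+\le e^{-\Lambda}/\eta$. The sum of these bounds over all $y$ and $s$ is at most one, because $e^{-\Lambda}$ is smaller than any power of $1/T$.

The scales are geometric, so the sum of $s/(24\Lambda)$ over the scales that $y$ occupied while active is at most $\kappa_{T+1}(y)$. In inactive rounds, $\hat\ell_t(y)=\E_t\hat f_t(y)$. With Proposition~\ref{prop:estimate}(a), we conclude that
\[
\E\min_y(\hat L_{T+1}-\kappa_{T+1})(y)\le\E\min_{y\in G}\sum_tf_t(y)+C(Th^\beta+1).
\]

\textbf{Step 3: The learner.}
By Proposition~\ref{prop:coverage} and Markov's inequality, the inactive points have $p_t$-mass at most $2\Lambda W/(s_0T)$. Also $\E\sum_tU_t^2\le\cE+\sigma^2T$. Parts (b) and (c) of Proposition~\ref{prop:estimate} give
\[
\E\sum_t\ip{p_t}{f_t-\hat\ell_t}\lesssim Th^\beta+\sqrt T+\Lambda W+\frac{\Lambda^2(\cE+\sigma^2T)}\theta .
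\]
The expectation of the last term in Proposition~\ref{prop:path} obeys the same bound. For active points this follows from (c), $|\hat\ell_t|\le\frac32|\hat f_t|$ and $g_t+s_0\geq s_t/2$. Inactive points contribute $O(\Lambda T/s_0)$. Combining Steps 1--3 with Proposition~\ref{prop:path},
\[
R_T\lesssim Th^\beta+\sqrt T+\Lambda W+\frac{\Lambda^2(\cE+\sigma^2T)}\theta .
\]

\textbf{Step 4: Tuning.}
There are $2^{jd}$ cells of level $j$, and $2^{j(d-\beta)}\le1+h^{\beta-d}$ for $j\le J$. Since $\theta\gtrsim h^\beta$, we get $W=\widetilde O(\sqrt T+h^{-d}\theta)$. Substituting \eqref{eq:tuning} and using $h^{-d}\le T$,
\[
R_T=\widetilde O\Big(\sqrt T+Th^\beta+\sqrt{h^{-d}(\cE+\sigma^2T)}\Big).
\]
By the choice of $h$, the last term is at most $Th^\beta$, and $Th^\beta\lesssim\Psi_T(\sigma^2+\cE/T)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:prediction}}

\begin{proof}
Write $e_t=F(Z_t)-\hat F_t(Z_t)$.

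\textbf{Kernel games.}
Both $F$ and $\hat F_t$ lie in the unit ball. Their slices at a fixed $v$ are therefore restrictions of functions $f$ on $\mathbb R^d$ whose Fourier transforms satisfy $\int(1+|\omega|^2)^{\beta+d/2}|\mathcal Ff|^2\le C$. Such functions are bounded by a constant. Since $r+1>\beta$, the Cauchy--Schwarz inequality gives, for $\rho\le1$,
\[
\int_{|\omega|>1/\rho}|\mathcal Ff|\lesssim\rho^\beta,\qquad
\int_{|\omega|\le1/\rho}|\omega|^{r+1}|\mathcal Ff|\lesssim\rho^{\beta-r-1}.
\]
On a cube of side $\rho$, the degree-$r$ Taylor polynomial of the low-frequency part is thus within $C\rho^\beta$ of $f$. So $f\in\cS_d(A)$, with $A$ independent of $\mathcal V$.

Projection onto the unit ball does not increase the distance to $F$, and $k(Z_t,Z_t)=1$. In the kernel norm,
\begin{align*}
\|\hat F_{t+1}-F\|^2&\le\|\hat F_t-F\|^2-2(e_t+\xi_t)e_t+(e_t+\xi_t)^2\\
&=\|\hat F_t-F\|^2-e_t^2+\xi_t^2 .
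\end{align*}
Summing over $t$ gives $\E\sum_te_t^2\le1+\sigma^2T$.

\textbf{H\"older games.}
By Taylor's theorem, the H\"older ball lies in $\cS_D(A)$ and its slices lie in $\cS_d(A)$. Let $\xi^*=\max_t|\xi_t|$, so that $\E(\xi^*)^2\lesssim\sigma^2\log T$. The definition of $\hat F_t$ gives
\[
|\hat F_t(Z_i)-F(Z_i)|\le2\xi^*+1/T\qquad\text{for }i<t .
\]
We use an eluder argument \citep{russo2013}, with designs and Lemma~\ref{lem:span} taken in dimension $D$. For each dyadic $\rho\in[T^{-1/D},1]$, partition $[0,1]^D$ into dyadic cubes of side $\rho$. Call round $t$ \emph{new at $\rho$} if no design of earlier points in the cube of $Z_t$ spans $Z_t$. Such a round at least doubles the largest volume of a design of observed points in that cube. Volumes are polynomially bounded in $T$, so $O(\rho^{-D}\log T)$ rounds are new at $\rho$.

If $t$ is not new at $\rho$, then \eqref{eq:interp} gives $|e_t|\lesssim\xi^*+1/T+\rho^\beta$. Apply this at twice the largest $\rho$ at which $t$ is new, or at the smallest $\rho$ if there is none. If $t$ is new at $\rho=1$, use $|e_t|\le2$. In all cases,
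\[
e_t^2\lesssim(\xi^*)^2+T^{-2}+T^{-2\beta/D}+\sum_\rho\rho^{2\beta}\one\{t\text{ is new at }\rho\}.
\]
There are $O(\log T)$ values of $\rho$, and each satisfies $\rho^{2\beta-D}\le1+T^{1-2\beta/D}$. Summing over $t$ and taking expectations proves the claim.
\end{proof}

\end{document}
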